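\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=28mm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}

\newcommand{\Pm}{\Pi^{(m)}}
\newcommand{\Pe}{\Pi^{(e)}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bS}{\overline{\mathcal{S}}}
\newcommand{\bM}{\overline{M}}
\newcommand{\bE}{\overline{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\title{Geometry of the Backward em-algorithm on a finite set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Backward em-algorithm increases the Kullback-Leibler divergence from an exponential family over a mixture family. Toyota, who proposed it, proved that it reaches the channel capacity if every step can be carried out, and obtained Arimoto algorithm from it by an approximation. This paper treats arbitrary mixture and exponential families on a finite set. We give a necessary and sufficient condition for the backward step to exist from every positive point, and a completed algorithm that runs without this condition. We prove that the completed algorithm always converges to one point and that the divergence approaches its limit with error $O(t^{-1-2\delta})$. The number $\delta>0$ depends on the families, and no single $\delta$ serves for all of them. The limit is a global maximizer when the divergence is concave on the mixture family and the initial point is positive. We also show that, for every channel with positive transition probabilities, Arimoto algorithm is exactly an ordinary em-algorithm inside a probability simplex.
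\end{abstract}

\tableofcontents

\section{Introduction}

The capacity of a channel $(\Omega_1,r(y|x),\Omega_2)$, introduced by Shannon \cite{Shannon}, is the number
\[
C:=\sup_{q} I_r(q),
\]
where $I_r(q)$ is the mutual information for the input distribution $q$. It is usually computed by Arimoto algorithm \cite{Arimoto,Blahut}. Toyota \cite{Toyota} regarded $C$ as the supremum, over a mixture family $M$, of the divergence $F$ from an exponential family $E$. The em-algorithm \cite{Amari} decreases $F$, so he ran it in reverse and called the result the Backward em-algorithm. He proved that the mutual information then increases to $C$, assuming that all the backward steps exist. He also derived Arimoto algorithm by approximating both halves of the step, and suggested using the Backward em-algorithm for other pairs $(M,E)$.

The closest later work is that of Hayashi \cite{Hayashi}, who studied this problem for Bregman divergences. He proved existence and uniqueness of the backward step under sufficient conditions, and applied them to channels. His estimates of the speed assume that the m-projection does not decrease the divergence between points of $M$, which amounts to concavity of $F$. The error is then $o(1/t)$, and it is exponentially small if the divergence is expanded by a fixed factor. For nonconvex objectives, Chen and So \cite{ChenSo} and Chen, Fan and So \cite{ChenFanSo} recently proved convergence of Bregman proximal methods. They treat subanalytic objectives which are locally Lipschitz up to the boundary. In general $F$ has neither property, since it contains terms such as $x\log x$.

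The purpose of the present paper is to remove the assumptions on $(M,E)$ when the sample space is finite, and to remove the approximation from the geometric description of Arimoto algorithm. We prove the following.
\begin{enumerate}
\item The backward step exists from every point of $M$ if and only if no boundary point of $M$ has its m-projection in $E$. It is then unique (Theorem \ref{T.exist}). Concavity of $F$ already implies this condition (Theorem \ref{T.concave}).
\item For every pair and every initial point, a completed form of the algorithm converges to one point. The distance to this point is $O(t^{-\delta})$, and $F$ approaches its limit with error $O(t^{-1-2\delta})$, for some $\delta>0$ (Theorem \ref{T.main}, our main theorem). The limit may lie on the boundary, and may be degenerate or non-isolated. If $F$ is concave and the initial point is positive, it is a global maximizer, so the error $o(1/t)$ improves by a power of $t$. No $\delta>0$ works for all pairs, even for concave $F$ (Theorem \ref{T.sharp}).
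\item For a channel with positive transition probabilities, which is the setting of \cite{Toyota}, Arimoto algorithm is exactly the em-algorithm between a mixture family and an exponential family of positive distributions (Corollary \ref{C.Arimoto}).
\end{enumerate}

There are several earlier descriptions of Arimoto algorithm to compare with the third result. Csisz\'ar and Tusn\'ady \cite{CT} wrote it as an alternating minimization, but with measures outside the probability simplex. Matz and Duhamel \cite{Matz} wrote it as a proximal iteration. Hayashi \cite{Hayashi2} went in the opposite direction and solved em-problems by an iteration of Arimoto type.

Section \ref{S.IG} collects the facts on projections that we use, and Section \ref{S.channel} recalls the case of a channel. The first two results are presented in Section \ref{S.back}, except for the examples of slow convergence. These and the third result are in Section \ref{S.Arimoto}. Section \ref{S.end} lists the remaining problems, and Section \ref{S.app} contains the longer proofs.

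\section{Information Geometry}\label{S.IG}

Let $\Omega$ be a finite set, $\bS$ the set of probability distributions on $\Omega$, and $\cS$ the set of positive ones. We use the Kullback-Leibler divergence and the Hellinger distance
\[
D(p\|p'):=\sum_{\omega}p(\omega)\log\frac{p(\omega)}{p'(\omega)},\qquad
h(p,p'):=\Big\{\sum_\omega\big(\sqrt{p(\omega)}-\sqrt{p'(\omega)}\big)^2\Big\}^{1/2}.
\]
The divergence is finite exactly when $\supp p\subset\supp p'$, and $h(p,p')^2\le D(p\|p')$.

\begin{defi}
Let $\nu\in\cS$, $a:\Omega\to\R^d$ and $p^\circ\in\bS$, and let $V$ be a linear subspace of $\{v\in\R^\Omega:\sum_\omega v(\omega)=0\}$. We call
\[
E:=\{e\in\cS: e\propto\nu\exp\langle\vartheta,a\rangle\text{ for some }\vartheta\in\R^d\},\qquad
\bM:=\bS\cap(p^\circ+V)
\]
the exponential family with statistic $a$ and the mixture family with directions $V$. We call $(\bM,E)$ a pair. We put $M:=\bM\cap\cS$ and write $\bE$ for the closure of $E$.
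\end{defi}

The set $M$ may be empty unless we say otherwise. For $U\subset\Omega$, let $\bM_U$ and $V_U$ consist of the elements of $\bM$ and $V$ that vanish outside $U$. A nonempty face $\bM_U$ is again a mixture family, with directions $V_U$.

Since limits often lie on the boundary, we need the generalized Pythagorean theorem in its closed form.

\begin{theo}[{\cite[Chapter 9]{BN}, \cite[Section 3]{CS}}]\label{T.proj}
\leavevmode
\begin{enumerate}
\item For $p\in\bS$, exactly one point $\Pm p\in\bE$ gives $a$ the same mean as $p$ does. We have $\supp p\subset\supp\Pm p$, $E=\bE\cap\cS$, and
\begin{equation}\label{E.Pm}
D(p\|e)=D(p\|\Pm p)+D(\Pm p\|e)\qquad(e\in\bE).
\end{equation}
The map $\Pm$ is continuous. On the distributions $p$ with a given support, it is smooth and $\supp\Pm p$ is constant.
\item Let $e\in\bS$, and assume that $D(\cdot\|e)$ is finite somewhere on $\bM$. Then it has a unique minimizer $\Pe e$ on $\bM$, and
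\begin{equation}\label{E.Pe}
D(p\|e)=D(p\|\Pe e)+D(\Pe e\|e)\qquad(p\in\bM).
\end{equation}
\end{enumerate}
\end{theo}

\begin{defi}
For $p\in\bM$, the divergence from $E$ and the em-map are
\[
F(p):=D(p\|\Pm p),\qquad Tp:=\Pe\Pm p .
\]
The em-algorithm is the iteration $p^{(t+1)}=Tp^{(t)}$.
\end{defi}

By (\ref{E.Pm}), $F(p)=D(p\|\nu)-g(p)$, where
\begin{equation}\label{E.g}
g(p):=D(\Pm p\|\nu)=\min\Big\{D(w\|\nu): w\in\bS,\ \sum_\omega w(\omega)a(\omega)=\sum_\omega p(\omega)a(\omega)\Big\}.
\end{equation}
Thus $F$ is continuous and $g$ is convex. By (\ref{E.Pe}), $D(p\|Tp)\le F(p)<\infty$, so that $\supp p\subset\supp Tp$. In the same way, if $M\ne\emptyset$, then $\Pe$ maps $\cS$ into $M$.

\begin{lemm}
Let $p\in\bM$ and $U=\supp p$. For $p'\in\bM$ with $D(p'\|Tp)<\infty$, and for $v\in V_U$,
\begin{align}
F(p')-D(p'\|Tp)&=F(p)-D(p\|Tp)-D(\Pm p'\|\Pm p),\label{E.id}\\
F(p)-F(Tp)&\ge h(p,Tp)^2,\label{E.descent}\\
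dF_p(v)&=\sum_{\omega\in U}v(\omega)\log\frac{p(\omega)}{(Tp)(\omega)}.\label{E.dF}
\end{align}
\end{lemm}

\begin{proof}
Expanding $D(p'\|\Pm p)$ by (\ref{E.Pm}) and by (\ref{E.Pe}), we get
\[
F(p')+D(\Pm p'\|\Pm p)=D(p'\|Tp)+D(Tp\|\Pm p).
\]
Subtracting the case $p'=p$ gives (\ref{E.id}). The choice $p'=Tp$ gives (\ref{E.descent}). Finally, put $p'=p+\tau v$ and differentiate (\ref{E.id}) at $\tau=0$. Its last term is smooth in $\tau$ and has a minimum at $\tau=0$, so we obtain (\ref{E.dF}).
\end{proof}

\section{Channel capacity and Arimoto algorithm}\label{S.channel}

Let $\Omega_1,\Omega_2$ be finite sets, and let $\cS_1$ and $\bS_1$ be the open and the closed simplex on $\Omega_1$.

\begin{defi}
A channel is a family $r(\cdot|x)$, $x\in\Omega_1$, of positive distributions on $\Omega_2$. For $q\in\bS_1$, its output distribution and its mutual information are
\[
r_q(y):=\sum_xq(x)r(y|x),\qquad I_r(q):=\sum_xq(x)D(r(\cdot|x)\|r_q).
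\]
Arimoto algorithm is the iteration on $\cS_1$ given by
\begin{equation}\label{E.Arimoto}
q^{(t+1)}(x)\propto q^{(t)}(x)\exp D(r(\cdot|x)\|r_{q^{(t)}}).
\end{equation}
\end{defi}

The function $I_r$ differs from the entropy of $r_q$ by a linear function of $q$. Hence it is concave, and
\begin{equation}\label{E.dI}
d(I_r)_q(v)=\sum_xv(x)D(r(\cdot|x)\|r_q)\qquad\text{if }\sum_xv(x)=0.
\end{equation}

The pair studied in \cite{Toyota} lives on $\Omega_1\times\Omega_2$. Its mixture family is $\bM=\{q(x)r(y|x):q\in\bS_1\}$, and $E$ consists of the positive product distributions. Here $\Pm$ takes the product of the marginals. Therefore $F=I_r$ and $C=\max_{\bM}F$. We call this the channel pair.

\section{Backward em-algorithm}\label{S.back}

\begin{defi}[\cite{Toyota}]
A backward step from $u\in M$ is a point $p\in M$ with $Tp=u$. The Backward em-algorithm takes for $p^{(t+1)}$ a backward step from $p^{(t)}$.
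\end{defi}

In the terms of \cite{Toyota}, the Backward e-step finds $\Pm p$ and the Backward m-step finds $p$. Such a point need not exist, so we also use a rule that can always be followed.

\begin{defi}
For $u\in\bM$, put $\Psi_u(p):=F(p)-D(p\|u)$. The completed Backward em-algorithm takes for $p^{(t+1)}$ any maximizer of $\Psi_{p^{(t)}}$ on $\bM$.
\end{defi}

This is the entropic proximal point method \cite{ChenTeboulle} applied to $-F$. On the face $\bM_{\supp u}$ we have
\begin{equation}\label{E.Psi}
\Psi_u(p)=\sum_{\omega\in\supp u}p(\omega)\log\frac{u(\omega)}{\nu(\omega)}-g(p),
\end{equation}
and elsewhere $\Psi_u=-\infty$. So a maximizer exists, and finding it is a concave problem even when $F$ is not concave. Comparing $p^{(t+1)}$ with $p^{(t)}$, we get
\begin{equation}\label{E.mono}
F(p^{(t+1)})\ge F(p^{(t)})+D(p^{(t+1)}\|p^{(t)}).
\end{equation}
The next lemma relates the two algorithms. In particular, every run of the Backward em-algorithm is a run of the completed one.

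\begin{lemm}\label{L.max}
Let $u\in\bM$ and $U=\supp u$, and let $T_U$ be the em-map of the pair $(\bM_U,E)$.
\begin{enumerate}
\item[(a)] If $p\in\bM$ and $Tp=u$, then the maximizers of $\Psi_u$ are exactly the points $p'\in\bM$ with $\Pm p'=\Pm p$.
\item[(b)] If a maximizer $p$ of $\Psi_u$ has support $U$, then $T_Up=u$.
\end{enumerate}
\end{lemm}

\begin{proof}
(a) By (\ref{E.id}), $\Psi_u(p')=\Psi_u(p)-D(\Pm p'\|\Pm p)$ whenever $D(p'\|u)$ is finite. If $\Pm p'=\Pm p$, then $Tp'=u$, and so $D(p'\|u)$ is indeed finite.

(b) The point $u':=T_Up$ has support $U$. The derivative of $\Psi_u$ at $p$ vanishes on $V_U$. By (\ref{E.dF}) for the pair $(\bM_U,E)$, this says that $\sum_{U}v\log(u/u')=0$ for all $v\in V_U$. The choice $v=u-u'$ gives $D(u\|u')+D(u'\|u)=0$.
\end{proof}

For which pairs can the original algorithm be run? The answer depends only on the boundary of $M$.

\begin{theo}\label{T.exist}
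For a pair with $M\neq\emptyset$, the following statements are equivalent.
\begin{enumerate}
\item From every point of $M$ there is a backward step.
\item From every point of $M$ there is exactly one backward step.
\item $\Pm z\notin E$ for every $z\in\bM\setminus M$.
\end{enumerate}
If they hold, the two algorithms coincide for initial points in $M$.
\end{theo}

Statement 3 makes $g$ steep at the boundary of $M$, and the proof follows the idea of the theory of Legendre functions \cite[Section 26]{Rock}.

\begin{proof}
$3\Rightarrow2$. Let $u\in M$, and suppose that a maximizer $z$ of $\Psi_u$ is not in $M$. Then $\Pm z$ has zeros, to which $u$ gives a total mass $c>0$. Put
\[
z_\tau:=(1-\tau)z+\tau u,\qquad w_\tau:=(1-\tau)\Pm z+\tau u.
\]
These two distributions give $a$ the same mean. By (\ref{E.g}), as $\tau\downarrow0$,
\[
g(z_\tau)-g(z)\le D(w_\tau\|\nu)-D(w_0\|\nu)=c\,\tau\log\tau+O(\tau).
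\]
By (\ref{E.Psi}), $\Psi_u(z_\tau)>\Psi_u(z)$ for small $\tau$, a contradiction. So every maximizer lies in $M$, and is a backward step by Lemma \ref{L.max}(b). With Lemma \ref{L.max}(a), this also proves the last assertion of the theorem.

Suppose that $p\ne p'$ are two backward steps from $u$. By Lemma \ref{L.max}(a), both are maximizers and $\Pm p=\Pm p'$. The mean of $a$ is then constant on the line through $p$ and $p'$. This line meets $\bM\setminus M$ at some point $z$, and $\Pm z=\Pm p\in E$, contrary to statement 3.

$2\Rightarrow1$ is clear.

$1\Rightarrow3$. Suppose that $z\in\bM$, $z(\omega_0)=0$ and $\Pm z\in E$. Then $u:=Tz$ lies in $M$, and $z$ maximizes $\Psi_u$. Define $w\in\cS$ by multiplying $u(\omega_0)$ by $\exp(-1)$ and normalizing, and put $u':=\Pe w\in M$. By (\ref{E.Pe}),
\[
\Psi_{u'}(p)=\Psi_u(p)-p(\omega_0)+\text{const}\qquad(p\in\bM).
\]
Hence $\Psi_{u'}(p)<\Psi_{u'}(z)$ for all $p\in M$. By Lemma \ref{L.max}(a), there is no backward step from $u'$.
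\end{proof}

The channel pair satisfies statement 3, because a zero of $q$ is a zero of the product of the marginals. On the other hand, the argument with the line shows that statement 3 fails if $M=\cS$ and $E\ne\cS$. Thus the unconstrained maximization of $F$, studied in \cite{Ay,Rauh}, needs the completed algorithm.

We now state the main theorem.

\begin{theo}\label{T.main}
For every statistic $a$ and every space of directions $V$, there is $\delta>0$ with the following property. Take any pair $(\bM,E)$ with these $a$ and $V$, and any sequence $(p^{(t)})$ in $\bM$ generated by the completed Backward em-algorithm. Then $F(p^{(t)})$ is nondecreasing, $p^{(t)}$ converges to a point $p^{(\infty)}\in\bM$, and
\begin{equation}\label{E.rate}
|F(p^{(\infty)})-F(p^{(t)})|=O(t^{-1-2\delta}),\qquad
\sum_{k\ge t}h(p^{(k)},p^{(k+1)})=O(t^{-\delta}).
\end{equation}
The derivative of $F$ at $p^{(\infty)}$ vanishes on $V_{\supp p^{(\infty)}}$. The same statements hold for the ordinary em-algorithm, with $F(p^{(t)})$ nonincreasing. The constants in $O(\cdot)$ may depend on the pair and on the sequence.
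\end{theo}

The proof is given in Section \ref{S.conv}. It rests on the following inequality, which is proved in Section \ref{S.Loj}.

\begin{lemm}\label{L.Loj}
For every $a$ and $V$ there is $\theta\in(1/2,1)$ such that, for each pair with these $a$ and $V$, there are a finite set $\Gamma\subset\R$ and a constant $K$ with
\[
\dist(F(p),\Gamma)\le K\,h(p,Tp)^{1/\theta}\qquad(p\in\bM).
\]
\end{lemm}

Deducing convergence from an inequality of this kind is the method of \L ojasiewicz; see \cite{Kurdyka,AB}. The usual results that supply a power $1/\theta$ do not apply to $F$, because of its logarithmic terms at the boundary. We use instead that $T$ can be described by real powers alone, and recover $F$ from $T$ by integrating (\ref{E.dF}).

For concave $F$, both the existence of the steps and global optimality follow.

\begin{theo}\label{T.concave}
Assume that $M\ne\emptyset$ and that $F$ is concave on $\bM$. From every $p^{(0)}\in M$, the Backward em-algorithm can be continued forever in exactly one way. It converges to a maximizer of $F$, and, with $\delta$ as in Theorem \ref{T.main},
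\[
\max_{\bM}F-F(p^{(t)})=O(t^{-1-2\delta}).
\]
In particular, $C-I_r(q^{(t)})=O(t^{-1-2\delta})$ for the channel pair.
\end{theo}

\begin{proof}
For $p\in M$ and $p'\in\bM$, the equations (\ref{E.id}) and (\ref{E.dF}) give
\[
F(p')-F(p)-dF_p(p'-p)=D(p'\|p)-D(\Pm p'\|\Pm p).
\]
So concavity is equivalent to Hayashi's condition
\begin{equation}\label{E.expand}
D(p'\|p)\le D(\Pm p'\|\Pm p).
\end{equation}
Fix $p'\in M$ and let $p$ tend to a point $z\in\bM\setminus M$. The left side tends to infinity, so $\Pm z\notin E$. Thus Theorem \ref{T.exist} applies.

Next we use the summation argument of \cite{Arimoto,Toyota,Hayashi}. Let $\hat p$ maximize $F$. By (\ref{E.id}) with $p=p^{(t+1)}$ and $p'=\hat p$, and by (\ref{E.expand}),
\[
0\le F(\hat p)-F(p^{(t+1)})\le D(\hat p\|p^{(t)})-D(\hat p\|p^{(t+1)}).
\]
The sum over $t$ is finite, so $F(p^{(t)})\to F(\hat p)$. Theorem \ref{T.main} gives the rest.
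\end{proof}

\section{Information geometric view of Arimoto algorithm}\label{S.Arimoto}

In the channel pair, $F$ equals $I_r$. We now show that a larger sample space allows $F$ to be $-I_r$ up to a constant, or a difference of two mutual informations. Recall that our channels have positive transition probabilities.

\begin{theo}\label{T.real}
Let $r$ and $r'$ be channels with input set $\Omega_1$, let $\lambda\ge0$ and $b\in\R^{\Omega_1}$, and put
\[
J(q):=\lambda I_{r'}(q)-I_r(q)+\langle b,q\rangle .
\]
There are a pair $(\bM,E)$ on a finite set and an affine bijection $q\mapsto p_q$ from $\bS_1$ onto $\bM$, taking $\cS_1$ onto $M$, such that
\[
D(p_q\|p_{q'})=D(q\|q'),\qquad F(p_q)=J(q)+\text{\rm const}.
\]
This pair satisfies the statements of Theorem \ref{T.exist}. If $q\in\cS_1$ and $Tp_q=p_{q'}$, then
\begin{equation}\label{E.dJ}
dJ_q(v)=\sum_xv(x)\log\frac{q(x)}{q'(x)}\qquad\text{whenever }\sum_xv(x)=0 .
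\end{equation}
\end{theo}

The construction is explicit, and is given in Section \ref{S.real}.

\begin{coro}\label{C.Arimoto}
For every channel $r$, the pair of Theorem \ref{T.real} with $J=-I_r$ has the following property. A sequence $(q^{(t)})$ in $\cS_1$ follows Arimoto algorithm if and only if
\[
p_{q^{(t+1)}}=\Pe\Pm p_{q^{(t)}}\qquad\text{for all }t.
\]
All the points $p_{q^{(t)}}$ and $\Pm p_{q^{(t)}}$ are positive probability distributions.
\end{coro}

\begin{proof}
Let $Tp_q=p_{q'}$. By (\ref{E.dI}) and (\ref{E.dJ}), the quantity $\log q'(x)-\log q(x)-D(r(\cdot|x)\|r_q)$ does not depend on $x$. This is (\ref{E.Arimoto}). Positivity follows from $p_q\in M$ and Theorem \ref{T.proj}.
\end{proof}

Thus the capacity is attained where $\bM$ is farthest from $E$ in the channel pair, and where it is nearest to $E$ in the new pair. Toyota's algorithm inverts the em-map for $J=I_r$, while Arimoto algorithm is the em-map for $J=-I_r$. By (\ref{E.dJ}), they differ only in whether $dI_r$ is evaluated at the new point or at the old one.

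Theorem \ref{T.real} also shows that $\delta$ has to depend on the pair.

\begin{theo}\label{T.sharp}
For every integer $l\ge2$ there is a pair with $\dim M=1$ and with $F$ strictly concave such that, from every $p^{(0)}\in M$ other than the maximizer, the Backward em-algorithm satisfies
\[
\max_{\bM}F-F(p^{(t)})\sim c\,t^{-1-1/(l-1)}
\]
for some $c>0$.
\end{theo}

\begin{proof}
Write $q=(\frac{1+\xi}2,\frac{1-\xi}2)$ with $|\xi|\le1$. For $j=2,\dots,l+1$, let $I_j(\xi)$ be the mutual information of the binary symmetric channel with crossover probability $(1-1/j)/2$. It is even in $\xi$, and $I_j''(\xi)=-1/(j^2-\xi^2)$. By partial fractions in $\xi^2$, there are $c_j\in\R$ and $\kappa>0$ such that $\sum_j|c_j|<1$ and $J:=\sum_jc_jI_j$ satisfies
\[
J''(\xi)=-\frac{\kappa\,\xi^{2l-2}}{\prod_j(j^2-\xi^2)}.
\]
A nonnegative combination of the $I_j$ with total weight less than one is the mutual information of one channel. This channel chooses $j$ with the given weight and reports $j$ and the output of the $j$-th channel, and otherwise reports an erasure. Hence $J=I_{r'}-I_r$ for some channels $r,r'$, and we take the pair of Theorem \ref{T.real}.

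The function $J$ is even and strictly concave, and $J'(\xi)\sim-c'\xi^{2l-1}$ as $\xi\to0$, with $c'>0$. By (\ref{E.dJ}), the backward step is
\[
\artanh\xi_t=\artanh\xi_{t+1}-J'(\xi_{t+1}).
\]
By symmetry we may assume $\xi_0>0$. Then $\xi_t$ is positive and decreases to the only zero of $J'$, namely $0$. Consequently
\[
\xi_t=\xi_{t+1}\big\{1+(c'+o(1))\xi_{t+1}^{2l-2}\big\},\qquad
\xi_{t+1}^{2-2l}-\xi_t^{2-2l}\to(2l-2)c'.
\]
So $\xi_t\sim\{(2l-2)c't\}^{-1/(2l-2)}$. Since $J(0)-J(\xi)\sim c'\xi^{2l}/(2l)$, the theorem follows.
\end{proof}

\section{Concluding Remarks}\label{S.end}

We have determined the pairs on a finite set for which the Backward em-algorithm can be run from every positive point. We have also proved that its completed form converges at a polynomial speed for every pair, and identified Arimoto algorithm for a positive channel with an em-algorithm.

Several problems remain. Our proof gives no explicit $\delta$, and it would be useful to bound $\delta$ from below when $a$ and $V$ are given by small integers. For Arimoto algorithm itself, explicit speeds are studied in \cite{Nakagawa}. Without concavity, the limit in Theorem \ref{T.main} need not be a maximizer, since a minimizer of $F$ is a fixed point too. It would be good to know for which pairs almost every initial point leads to a local maximizer. Finally, \cite{Hayashi} also covers quantum states, which we have not treated.

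\section{Appendices}\label{S.app}

\subsection{Proof of Theorem \ref{T.real}}\label{S.real}

Let $\Omega_1=\{1,\dots,n\}$, and let $m$ be the number of outputs of $r$. Put $\eta(x):=x\log x$. We write $f_1\simeq f_2$ if $f_1-f_2$ is an affine function of $q\in\cS_1$. For example, $I_r\simeq-\sum_y\eta(r_q(y))$.

\medskip\noindent{\bf Blocks.}
A block consists of the following data:
\begin{itemize}
\item a finite set $B$, a positive function $\nu_B$ on $B$, and a linear space $\mathcal A$ of functions on $B$ containing the constants;
\item for each $z\in B$, a linear form $u_q(z)=\sum_xq(x)u(x,z)$ whose coefficients are nonnegative and not all zero;
\item for each $q\in\cS_1$, a function $e_q\in\nu_B\exp\mathcal A$ such that $\sum_zf(z)e_q(z)=\sum_zf(z)u_q(z)$ for all $f\in\mathcal A$.
\end{itemize}
A constant $c$ is regarded as the linear form $c\sum_xq(x)$. The mass of the block is $\sum_zu_q(z)$, and its potential is $G(q):=\sum_zu_q(z)\log e_q(z)$. A disjoint union of blocks, with the direct sum of their spaces $\mathcal A$, is a block. Masses and potentials add under this operation.

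A block of constant mass $1$ defines a pair as follows. Put
\[
\Omega:=\{(x,z):u(x,z)>0\},\qquad p_q(x,z):=q(x)u(x,z).
\]
Since $\sum_zu(x,z)=1$ for each $x$, the map $q\mapsto p_q$ is an affine bijection from $\bS_1$ onto a mixture family $\bM$. It takes $\cS_1$ onto $M$ and preserves $D$. For each $z$, choose a positive distribution $\mu(\cdot|z)$ on $\{x:u(x,z)>0\}$, and define the exponential family
\[
E:=\Big\{e(z)\mu(x|z): e\in\nu_B\exp\mathcal A,\ \sum_ze(z)=1\Big\}.
\]
Its statistic is a basis of $\mathcal A$. For $q\in\cS_1$, Theorem \ref{T.proj} gives $\Pm p_q=e_q(z)\mu(x|z)$, and so
\begin{equation}\label{E.block}
F(p_q)=\sum_x\eta(q(x))-G(q)+\sum_{(x,z)\in\Omega}q(x)u(x,z)\log\frac{u(x,z)}{\mu(x|z)} .
\end{equation}
The last sum is linear in $q$. We shall therefore build a block of mass $1$ with
\begin{equation}\label{E.goal}
G\simeq\sum_x\eta(q(x))-\sum_y\eta(r_q(y))+\lambda\sum_y\eta(r'_q(y)).
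\end{equation}

\medskip\noindent{\bf Choice of constants.}
Take $\varepsilon>0$ with $\varepsilon<\min_{x,y}r(y|x)$ and $m\varepsilon\le1/4$. Take an integer $k\ge2$ so large that
\[
\rho^n(1-m\varepsilon)<1,\qquad\frac\lambda k<\frac12,\qquad\text{where }\rho:=\frac k{k-1}.
\]
Take $\beta_1,\dots,\beta_k>0$ with $\sum_jj\beta_j=k$ and $\beta:=\sum_j\beta_j<1+\varepsilon$. This is achieved by making $\beta_1,\dots,\beta_{k-1}$ small. Put
\[
w_{iy}:=r(y|i)-\varepsilon,\qquad
\ell_{i,y}:=\varepsilon+\sum_{x\le i}w_{xy}q(x),\qquad
\alpha_i:=\frac{\rho^{n-i}}{k-1}=\rho^{n-i+1}-\rho^{n-i}.
\]
Then $0<w_{iy}<1$, $\ell_{0,y}=\varepsilon$ and $\ell_{n,y}=r_q(y)$.

\medskip\noindent{\bf Binomial blocks.}
For each $i\in\Omega_1$ and each output $y$ of $r$, let $B=\{0,\dots,k\}$ and $\nu_B(j)=\binom kj$, and let $\mathcal A$ be spanned by $1$ and $j$. Define
\[
u_q(j):=\alpha_i\beta_jw_{iy}q(i)\quad(j\ge1),\qquad
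u_q(0):=\alpha_i\{\ell_{i,y}-\beta w_{iy}q(i)\}.
\]
All coefficients of $u_q(0)$ are positive, because $\varepsilon+(1-\beta)w_{iy}>0$. The mass is $\alpha_i\ell_{i,y}$, and
\[
\sum_jj\,u_q(j)=k\alpha_iw_{iy}q(i),\qquad\sum_j(k-j)u_q(j)=k\alpha_i\ell_{i-1,y}.
\]
Hence we can take
\[
e_q(j):=\alpha_i\ell_{i,y}\binom kj\Big(\frac{w_{iy}q(i)}{\ell_{i,y}}\Big)^j\Big(\frac{\ell_{i-1,y}}{\ell_{i,y}}\Big)^{k-j}.
\]
The potential $G_{i,y}$ of this block satisfies
\begin{align*}
G_{i,y}&\simeq\alpha_i\{k\,\eta(w_{iy}q(i))+k\,\eta(\ell_{i-1,y})-(k-1)\eta(\ell_{i,y})\}\\
&\simeq\rho^{n-i+1}w_{iy}\,\eta(q(i))+\rho^{n-i+1}\eta(\ell_{i-1,y})-\rho^{n-i}\eta(\ell_{i,y}).
\end{align*}
The last two terms telescope in $i$. With $\gamma_i:=\rho^{n-i+1}(1-m\varepsilon)<1$, we obtain
\[
\sum_{i,y}G_{i,y}\simeq\sum_i\gamma_i\,\eta(q(i))-\sum_y\eta(r_q(y)).
\]

\medskip\noindent{\bf Remaining blocks.}
For each $i$, add a one-point block with $u_q=e_q=(1-\gamma_i)q(i)$. Its potential is $\simeq(1-\gamma_i)\eta(q(i))$, so we now have the first two terms of (\ref{E.goal}). In the total mass so far, the coefficient of $q(x)$ is
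\[
m\varepsilon\sum_i\alpha_i+(1-m\varepsilon)\sum_{i\ge x}\alpha_i+1-\gamma_x=m\varepsilon\rho^n,
\]
since $\sum_{i\ge x}\alpha_i=\rho^{n-x+1}-1$. Thus this mass is constant. It is less than $1/3$, because $\rho^n<4/3$.

If $\lambda>0$, add the block of all $k$-tuples $z=(z_1,\dots,z_k)$ of outputs of $r'$. Let $\nu_B=1$, let $\mathcal A$ be spanned by the functions of one coordinate, and put
\[
u(x,z):=\frac\lambda k\prod_{j=1}^kr'(z_j|x),\qquad e_q(z):=\frac\lambda k\prod_{j=1}^kr'_q(z_j).
\]
Its mass is $\lambda/k$, and its potential is the last term of (\ref{E.goal}) plus a constant.

Finally, add a one-point block $\{z_0\}$ with $u_q=e_q=c_0:=1-m\varepsilon\rho^n-\lambda/k>0$. The union of all the blocks has mass $1$ and satisfies (\ref{E.goal}).

\medskip\noindent{\bf Conclusion.}
By (\ref{E.block}), $F(p_q)\simeq J(q)$. The distribution $\mu(\cdot|z_0)$ enters (\ref{E.block}) only through the term $-c_0\sum_xq(x)\log\mu(x|z_0)$, which can be made any linear function of $q$ up to a constant. We choose it so that $F(p_q)-J(q)$ is constant on $\cS_1$, and hence on $\bS_1$ by continuity.

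If $q(i)=0$, the indicator of the $i$-th one-point block belongs to $\mathcal A$ and has mean zero under $p_q$. So $\Pm p_q\notin E$, which is statement 3 of Theorem \ref{T.exist}. The equation (\ref{E.dJ}) follows from (\ref{E.dF}), because $p_q(x,z)/p_{q'}(x,z)=q(x)/q'(x)$. \qed

\subsection{Proof of Lemma \ref{L.Loj}}\label{S.Loj}

We call a set or a map definable if it is first-order definable, with real parameters, in the real field with all the power functions $x\mapsto x^c$ ($x>0$, $c\in\R$). This structure is o-minimal and polynomially bounded \cite{Miller}. A monotone arc is a continuous path on a compact interval such that, on the interior of the interval, each coordinate is $C^1$ and either constant or strictly monotone. We use the following standard facts; see \cite{vdD} and \cite[Section 4]{DM}.

\begin{description}
\item[(O1)] A definable function on an interval is, apart from finitely many points, $C^1$ and piecewise constant or strictly monotone. The number of pieces is bounded in a definable family. A definable family of nonempty sets has a definable selection.
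\item[(O2)] Let $(X_y)$ be a definable family of sets. Each $X_y$ has finitely many connected components, and the relation ``$x$ and $x'$ lie in the same component of $X_y$'' is definable in $(y,x,x')$. There is $L$ such that any such $x,x'$ are joined in $X_y$ by at most $L$ monotone arcs.
\item[(O3)] Let $f_1,f_2\ge0$ be continuous and definable on a compact set, with $f_1^{-1}(0)\subset f_2^{-1}(0)$. Then $f_1\ge cf_2^N$ for some $c,N>0$.
\item[(O4)] For a definable function $f(y,\varepsilon)$ there is a finite set of exponents with the following property. For each $y$, either $f(y,\varepsilon)=0$ for all small $\varepsilon>0$, or $f(y,\varepsilon)\sim c\,\varepsilon^{\sigma}$ as $\varepsilon\downarrow0$, with $c\ne0$ and $\sigma$ in this set.
\end{description}

Fact (O2) comes from the trivialization and triangulation theorems \cite[Chapters 8 and 9]{vdD}. Over each piece of a finite definable partition of the parameter set, they identify all the $X_y$, definably in $y$, with one finite union of open simplices of a complex. Two points in a component of that union are joined by a polygon through barycenters, and finitely many sequences of barycenters suffice. The images of these polygons form a definable family of paths, to which (O1) applies.

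Fix $a$ and $V$, and regard $(\nu,p^\circ)\in\cS\times\bS$ as parameters. Put $s(p):=h(p,Tp)$. The constants $K_i$ below may depend on the parameters.

\medskip\noindent{\bf Step 1: $T$ is continuous in $p$ and definable in $(\nu,p^\circ,p)$.}
Let $p_j\to p$ and $Tp_j\to u$. The divergence is lower semicontinuous, and $\supp Tp\subset\supp\Pm p$. Hence
\[
D(u\|\Pm p)\le\liminf_jD(Tp_j\|\Pm p_j)\le\lim_jD(Tp\|\Pm p_j)=D(Tp\|\Pm p).
\]
So $u=Tp$ by uniqueness of the minimizer. As $\bM$ is compact, $T$ is continuous.

A point $e\in\cS$ lies in $E$ if and only if
\[
\prod_\omega\{e(\omega)/\nu(\omega)\}^{v(\omega)}=1
\]
for all $v$ in a fixed basis of the orthogonal complement of $1$ and the coordinates of $a$. Thus $E$, its closure and $\Pm$ are definable.

Next, $u=\Pe e$ if and only if $u\in\bM_{\supp e}$, the set $U=\supp u$ contains the support of every point of $\bM_{\supp e}$, and
\[
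\prod_{\omega\in U}\{u(\omega)/e(\omega)\}^{v(\omega)}=1
\]
for all $v$ in a fixed basis of $V_U$. Indeed, the condition on supports is necessary by (\ref{E.Pe}). Given that condition, the equations say that $u$ is a critical point of the convex function $D(\cdot\|e)$ in the relative interior of $\bM_{\supp e}$. There are finitely many $U$, and all the exponents depend only on $a$ and $V$. Therefore $T$ and $s$ are definable jointly with the parameters.

\medskip\noindent{\bf Step 2: variation of $F$ along an arc.}
If $(Tp)(\omega)=0$, then $p(\omega)=0$. By Step 1 and (O3), there are $c,N>0$ with $(Tp)(\omega)\ge c\,p(\omega)^N$ for all $p\in\bM$ and all $\omega$. Write $x=p(\omega)>0$ and $y=(Tp)(\omega)$. We claim that
\begin{equation}\label{E.log}
|\log(x/y)|\le K_1x^{-3/4}|\sqrt x-\sqrt y|\le K_1x^{-3/4}s(p).
\end{equation}
If $y\ge x/4$, the mean value theorem gives $|\log(x/y)|\le4x^{-1/2}|\sqrt x-\sqrt y|$. If $y<x/4$, then
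\[
0<\log(x/y)\le\log(1/c)+N\log(1/x)\le K_2x^{-1/4},\qquad1\le2x^{-1/2}|\sqrt x-\sqrt y|.
\]
This proves (\ref{E.log}).

Let $\gamma:[0,1]\to\bM$ be a monotone arc on which $s\le\varepsilon$. On $(0,1)$ its support is a fixed set $U$, and $\gamma'\in V_U$. By (\ref{E.dF}) and (\ref{E.log}),
\[
|(F\circ\gamma)'|\le K_1\varepsilon\sum_{\omega\in U}\gamma_\omega^{-3/4}|\gamma_\omega'|.
\]
We integrate, using the monotonicity of each $\gamma_\omega$, the continuity of $F$, and $|x^{1/4}-y^{1/4}|\le|x-y|^{1/4}$. The result is
\begin{equation}\label{E.arc}
|F(\gamma(1))-F(\gamma(0))|\le4K_1|\Omega|\,\varepsilon\,\|\gamma(1)-\gamma(0)\|_\infty^{1/4}.
\end{equation}

Let $Z:=\{p\in\bM:s(p)=0\}$. By (\ref{E.descent}), it contains every minimizer of $F$. By (O2) and (\ref{E.arc}) with $\varepsilon=0$, $F$ is constant on each component of $Z$. Hence $\Gamma:=F(Z)$ is finite and nonempty.

\medskip\noindent{\bf Step 3: short paths to $Z$.}
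For $p\in\bM$ and $R>0$, put
\[
X(p,R):=\{z\in\bM:s(z)\le s(p),\ \|z-p\|_\infty\le R\}.
\]
Let $R(p)$ be the infimum of the set formed by $1$ and by all $R>0$ for which the component of $p$ in $X(p,R)$ meets $Z$. Put
\[
\Lambda(\varepsilon):=\sup\{R(p):p\in\bM,\ s(p)\le\varepsilon\}.
\]
This function is nondecreasing. By Step 1 and (O2), it is definable jointly with the parameters.

We show that $\Lambda(\varepsilon)\to0$ as $\varepsilon\downarrow0$. Otherwise, (O1) gives $R_0>0$ and a definable curve $\gamma$ in $\bM$ with $s(\gamma(\varepsilon))\le\varepsilon$ and $R(\gamma(\varepsilon))>R_0$ for all $\varepsilon>0$. Near $0$, the coordinates of $\gamma$ and the function $s\circ\gamma$ are continuous and monotone. So $\gamma$ extends continuously to $0$ with $\gamma(0)\in Z$, and $s\circ\gamma$ is nondecreasing near $0$. For small $\varepsilon$, the connected set $\gamma([0,\varepsilon])$ is then contained in $X(\gamma(\varepsilon),R_0)$. Thus $R(\gamma(\varepsilon))\le R_0$, a contradiction.

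By (O4), only finitely many exponents of $\Lambda$ occur as the parameters vary, and we have just seen that they are positive. Choose $\kappa\in(0,1)$ smaller than all of them. It depends only on $a$ and $V$. For each pair there is $\varepsilon_0\in(0,1)$ such that $\Lambda(\varepsilon)<\varepsilon^\kappa$ for $0<\varepsilon\le\varepsilon_0$.

\medskip\noindent{\bf Step 4: conclusion.}
Suppose that $\varepsilon:=s(p)\in(0,\varepsilon_0]$. Then $R(p)<\varepsilon^\kappa<1$, so the component of $p$ in $X(p,\varepsilon^\kappa)$ meets $Z$. By (O2), $p$ is joined to $Z$ within this set by at most $L$ monotone arcs, where $L$ does not depend on $p$. Applying (\ref{E.arc}) to each arc, we get
\[
\dist(F(p),\Gamma)\le4K_1L|\Omega|\,\varepsilon\,(2\varepsilon^\kappa)^{1/4}.
\]
This is the required inequality, with $1/\theta=1+\kappa/4$. It is trivial if $s(p)=0$. If $s(p)>\varepsilon_0$, it holds with a larger constant, since $F$ is bounded. \qed

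\subsection{Proof of Theorem \ref{T.main}}\label{S.conv}

Consider a run of the completed algorithm. By (\ref{E.mono}), $F(p^{(t)})$ is nondecreasing and $\supp p^{(t+1)}\subset\supp p^{(t)}$. So the support is eventually a fixed set $U$, and from then on $p^{(t)}=T_Up^{(t+1)}$ by Lemma \ref{L.max}(b). We discard finitely many terms and replace $\bM$ by $\bM_U$. There are only finitely many spaces $V_U$, so at the end we may take the least of the corresponding values of $\delta$. It thus suffices to treat a sequence such that
\[
p^{(t)}=Tp^{(t+1)}\ \text{ for all }t,\qquad\text{or}\qquad p^{(t+1)}=Tp^{(t)}\ \text{ for all }t.
\]
The second case is the ordinary em-algorithm.

In both cases $F(p^{(t)})$ is monotone, with a limit $F_\infty$. Put
\[
d_t:=|F(p^{(t)})-F_\infty|,\qquad h_t:=h(p^{(t)},p^{(t+1)}).
\]
By (\ref{E.descent}), $d_t-d_{t+1}\ge h_t^2$, and so $h_t\to0$. Lemma \ref{L.Loj} then gives $F_\infty\in\Gamma$.

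If $h_t=0$, then $p^{(t)}$ is a fixed point of $T$. All earlier terms equal it in the first case, and all later terms equal it in the second. So, if $h_t=0$ infinitely often, the sequence is eventually constant and (\ref{E.rate}) is trivial. We may therefore assume that $h_t>0$, and hence $d_t>0$, for all large $t$.

Fix a large $t$, and name the two points $p^{(t)},p^{(t+1)}$ as $p$ and $Tp$ in the appropriate order. Since $\Gamma$ is finite, $\dist(F(p),\Gamma)=|F(p)-F_\infty|$. By (\ref{E.descent}), the interval $[F(p)-h_t^2,F(p)]$ lies between $F(p^{(t)})$ and $F(p^{(t+1)})$. By Lemma \ref{L.Loj}, its points are within
\[
Kh_t^{1/\theta}+h_t^2\le(K+1)h_t^{1/\theta}
\]
of $F_\infty$. In other words, $[d_{t+1},d_t]$ contains an interval of length $h_t^2$ whose points are at most $(K+1)h_t^{1/\theta}$. With $c:=(K+1)^{-\theta}$, it follows that
\[
\int_{d_{t+1}}^{d_t}x^{-2\theta}\,dx\ge c^2,\qquad\int_{d_{t+1}}^{d_t}x^{-\theta}\,dx\ge c\,h_t .
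\]
We sum these inequalities, using $1/2<\theta<1$. The first shows that $d_t^{1-2\theta}$ grows at least linearly in $t$, and the second bounds the remaining length:
\[
d_t=O(t^{-1/(2\theta-1)}),\qquad\sum_{k\ge t}h_k\le\frac{d_t^{1-\theta}}{c(1-\theta)}.
\]
So $(p^{(t)})$ is a Cauchy sequence for $h$. It converges to a point $p^{(\infty)}$, and $F(p^{(\infty)})=F_\infty$. With $\delta:=(1-\theta)/(2\theta-1)$ we have $1/(2\theta-1)=1+2\delta$, and the two bounds become (\ref{E.rate}).

Finally, $Tp^{(\infty)}=p^{(\infty)}$ because $T$ is continuous. By (\ref{E.dF}), the derivative of $F$ at $p^{(\infty)}$ vanishes on $V_{\supp p^{(\infty)}}$. \qed

\end{document}
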